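# A short proof that continuous-time neural networks realize linear dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Datar, Datar, Dietrich, and Schilders showed that a Linear Time-Invariant (LTI) system can be reproduced exactly by a network of first-order and second-order neurons arranged in horizontal layers. We prove their mapping theorem with one block-triangular change of coordinates and no auxiliary lemmas, and we obtain the same architecture and weights. The argument also identifies a necessary correction: if the input does not vanish at time zero, second-order neurons need an initial velocity that the original statement omits. For networks whose initial velocities must be zero, a second short argument gives exact realization with one neuron per state variable. This number is optimal in the worst case.

## 1. Introduction

Continuous-time neural networks model dynamical systems by letting each neuron solve an Ordinary Differential Equation (ODE). In the Dynamic Neural Networks (DyNNs) of Meijer [5], these ODEs have order at most two. Schilders [7] computed such networks directly from LTI systems with distinct, well-separated eigenvalues. Datar, Datar, Dietrich, and Schilders [2] removed this restriction by allowing one-directional connections inside a hidden layer. Their central result, "Mapping an LTI system to a DyNN" [2, Theorem 2.2], asserts that the network and the system have the same input-output map. We know of no proof other than theirs. Any proof has to meet two challenges.

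**Challenge 1: Passing to second-order equations must not create feedback between neurons.** The proof in [2] permutes the state variables into three groups, which breaks up the triangular form of the state matrix. One lemma shows that four submatrices are still triangular. A second eliminates one group of variables and tracks triangularity through the resulting formulas. A third translates matrix ODEs into neurons. The eliminated variables are then reconstructed to obtain the output layer. We instead keep the variables in their original order and make a block upper-triangular change of coordinates. Feedback cannot arise, because invertible block upper-triangular matrices form a group. The hidden weights, output weights, and initial values all follow from the same substitution.

**Challenge 2: A second-order neuron needs a second initial value.** Definition 1 of [2] sets every initial velocity to zero, but the proof there verifies only that the initial states vanish. Read literally, the theorem is false for some inputs with $u(0)\neq0$ (see section 3.2). One must change either the initial velocities or the network. We prove the theorem for all inputs in both ways.

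Our contributions are the following.

1. We give a short proof of the mapping theorem, with the layers, neurons, and weights of [2], for a network that is at rest before the input is switched on (Theorem 2.1).
2. We compute the exact error of that network when its initial velocities are zero. This proves the literal statement of [2] in every case in which it is true (Corollary 2.2).
3. We realize every LTI system with zero initial velocities, using a number of neurons that is optimal in the worst case (Theorem 2.3 and Proposition 2.4).

Which ingredients are already known? The architecture and the choice of neuron states come from [2]. Using signals and their derivatives as coordinates is the classical idea behind phase-variable canonical forms [4]. Salimbahrami and Lohmann [6] apply it to put controllable single-input, single-output systems into second-order form. Bazanella and Garcia [1] describe it for a scalar ODE, including the input terms and the resulting jump in the initial values. Our observation is that this substitution respects the block structure of the real Schur form, and that the mapping theorem needs nothing more.

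Section 2 contains the definitions and proofs, section 3 gives two examples, and section 4 concludes. Appendix A checks that our weights agree with those listed in [2].

### Notation

- The time domain is $\Omega=[0,T]$ with $T>0$, and dots denote time derivatives.
- The input, state, and output dimensions are $d_{in}$, $d_h$, and $d_o$.
- For a partitioned matrix $X$, we write $X_{ij}$ for a block and $X_i$ for a block row.
- The layer index $(l)$ is dropped when only one layer is involved.

## 2. Realizing LTI Systems by Dynamic Neural Networks

We first recall the networks and systems of [2]. We then prove the mapping theorem and treat zero initial velocities.

### 2.1. Dynamic neural networks

**Definition 1 (DyNN).** A DyNN consists of $L$ mutually unconnected **horizontal layers**, each driven by the input $u\in\mathcal C^1(\Omega)^{d_{in}}$. In a layer with $n$ neurons, neuron $i$ has a scalar state $\xi_i$ and the output $y_i=[\xi_i\ \ \dot\xi_i]^T$, and it obeys

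$$
m_i\ddot\xi_i+c_i\dot\xi_i+k_i\xi_i=e_iu+v_i\dot u+\sum_{j=i+1}^{n}w_{ij}y_j,\qquad \xi_i(0)=0. \tag{2.1}
$$

Here $m_i,c_i,k_i$ are real numbers and $e_i,v_i,w_{ij}$ are real row vectors. The neuron is **second-order** if $m_i\ne0$ and **first-order** if $m_i=0\neq c_i$. The network output is

$$
y=\sum_{l,i}\phi_i^{(l)}y_i^{(l)}+\Psi u,\qquad \phi_i^{(l)}\in\mathbb R^{d_o\times2},\quad\Psi\in\mathbb R^{d_o\times d_{in}}. \tag{2.2}
$$

A first-order neuron admits no further initial condition, whereas a second-order neuron needs one.

**Definition 2 (Input-output maps of a DyNN).** The map $u\mapsto y$ is denoted by

- $f_{dynn}$ for the **start from rest**, where each second-order neuron has $m_i\dot\xi_i(0)=v_iu(0)$;
- $f^0_{dynn}$ for the **zero start**, where each second-order neuron has $\dot\xi_i(0)=0$.

In either case the neuron states exist and are unique. Indeed, for $i=n,\dots,1$ in turn, (2.1) is a scalar linear initial value problem with a known continuous right-hand side.

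The two starts agree when $u(0)=0$. The name of the first reflects that switching the input from $0$ to $u(0)$ gives a resting neuron the impulse $v_iu(0)$. Jumps of piecewise constant inputs are handled in this way in [2, Appendix A.5].

### 2.2. LTI systems in pre-processed form

The input-output map $f_{lti}:u\mapsto y$ of an LTI system is defined by

$$
\dot x=Ax+Bu,\qquad x(0)=0,\qquad y=Cx+Du. \tag{2.3}
$$

**Definition 3 (Pre-processed system).** The system (2.3) is **pre-processed** if $A=\operatorname{blkdiag}(A^{(1)},\dots,A^{(L)})$, where each $A^{(l)}$ is block upper-triangular with diagonal blocks of size $1\times1$ or $2\times2$, and each $2\times2$ diagonal block has a nonzero upper-right entry.

This covers the hypothesis of [2, Theorem 2.2], which also requires the $1\times1$ blocks to come first. It is no restriction on $f_{lti}$. By the real Schur decomposition [3], every real square matrix is orthogonally similar to a block upper-triangular matrix whose diagonal blocks are either $1\times1$, or $2\times2$ with non-real eigenvalues. A block of the latter kind cannot have a zero upper-right entry.

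### 2.3. Mapping the LTI system to the DyNN

**Theorem 2.1 (Mapping theorem).** *For every pre-processed LTI system, one can construct a DyNN such that*

$$
f_{dynn}(u)=f_{lti}(u)\qquad\text{for all }u\in\mathcal C^1(\Omega)^{d_{in}}.
$$

*It has $L$ horizontal layers. Layer $l$ has one first-order neuron for each $1\times1$ diagonal block of $A^{(l)}$ and one second-order neuron for each $2\times2$ diagonal block.*

*Proof.* The subsystems belonging to the $A^{(l)}$ are uncoupled and their contributions to the output add up. The same holds for layers, so we may assume $L=1$.

Split the solution $x$ of (2.3) into parts $x_1,\dots,x_n$ of sizes $r_i\in\{1,2\}$, following the diagonal blocks $A_{ii}$. Let $\xi_i$ be the first entry of $x_i$, and put

$$
z_i=\xi_i\quad\text{if }r_i=1,\qquad z_i=[\xi_i\ \ \dot\xi_i]^T\quad\text{if }r_i=2 .
$$

By (2.3), $\dot\xi_i$ is the first entry of $\sum_{j\ge i}A_{ij}x_j+B_iu$. Stacking the $z_i$ therefore gives

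$$
z=Sx+Ru, \tag{2.4}
$$

where $S$ and $R$ depend only on $(A,B)$, and $S$ is block upper-triangular. Its diagonal blocks are $1$ or $\left[\begin{smallmatrix}1&0\\a_i&b_i\end{smallmatrix}\right]$, where $[a_i\ \ b_i]$ is the first row of $A_{ii}$. Since $b_i\neq0$, the matrix $S$ is invertible, and $F=SAS^{-1}$ is again block upper-triangular. With $G=SB-FR$, the substitution (2.4) turns (2.3) into

$$
\dot z=Fz+Gu+R\dot u,\qquad z(0)=Ru(0),\qquad y=CS^{-1}z+(D-CS^{-1}R)u. \tag{2.5}
$$

Let $f_{ij}$, $e_i$, $v_i$ be the last rows of $F_{ij}$, $G_i$, $R_i$. The last equation in block row $i$ reads

$$
\frac{d^{r_i}\xi_i}{dt^{r_i}}-f_{ii}z_i=e_iu+v_i\dot u+\sum_{j>i}f_{ij}z_j. \tag{2.6}
$$

Each $z_j$ is either $y_j=[\xi_j\ \ \dot\xi_j]^T$ or its first entry. Hence (2.6) is a neuron equation (2.1) of order $r_i$, and the formula for $y$ in (2.5) is an output layer (2.2). Moreover $\xi_i(0)=0$, and (2.5) gives $\dot\xi_i(0)=v_iu(0)$ when $r_i=2$. By uniqueness, the $\xi_i$ are the states of this network started from rest, so its output is $y$. $\square$

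Algorithm 2.1 records the weights found in the proof. They are exactly those given by the maps $\mathfrak m_h$ and $\mathfrak m_o$ of [2] (see Appendix A).

> **Algorithm 2.1. Computing the weights**
>
> Set $\Psi\gets D$. For each layer, with $(A,B,C)$ denoting its subsystem:
>
> 1. Set $[S\ \ R]\gets[I\ \ 0]$. For each $2\times2$ diagonal block, occupying rows $p$ and $p+1$, overwrite row $p+1$ of $[S\ \ R]$ with row $p$ of $[A\ \ B]$.
> 2. Compute $F=SAS^{-1}$ and $G=SB-FR$, and read off the neurons from (2.6).
> 3. Take $\phi_i$ to be block column $i$ of $CS^{-1}$, padded with a zero column if $r_i=1$. Subtract $CS^{-1}R$ from $\Psi$.

### 2.4. Networks with zero initial velocities

We first determine what the zero start does to the network above. For several layers, $S$ denotes the block-diagonal matrix of the $S^{(l)}$, and $R$ the stack of the $R^{(l)}$.

**Corollary 2.2 (Error of the zero start).** *For all $u\in\mathcal C^1(\Omega)^{d_{in}}$, the network of Theorem 2.1 satisfies*

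$$
f_{lti}(u)(t)-f^0_{dynn}(u)(t)=Ce^{tA}S^{-1}Ru(0).
$$

*In particular, the two outputs agree if $u(0)=0$ or if all neurons are first-order.*

*Proof.* Repeat the proof of Theorem 2.1 with the initial state $x(0)=-S^{-1}Ru(0)$. The only change in (2.5) is that $z(0)=0$. Hence $f^0_{dynn}(u)$ is the response of the LTI system from this initial state, which is $f_{lti}(u)+Ce^{tA}x(0)$. If all neurons are first-order, then $R=0$. $\square$

A second neuron for each $2\times2$ block removes this error. The following argument is independent of Theorem 2.1. It is a time-domain form of the familiar adjugate formula for $(sI-A_{ii})^{-1}$.

**Theorem 2.3 (Mapping theorem for the zero start).** *For every pre-processed LTI system, one can construct a DyNN with $L$ horizontal layers and $d_h$ hidden neurons in total, none of which uses $\dot u$, such that $f^0_{dynn}(u)=f_{lti}(u)$ for all $u\in\mathcal C^1(\Omega)^{d_{in}}$.*

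*Proof.* Again assume $L=1$. For $i=n,\dots,1$ we define a signal $x_i$ as a fixed linear combination of neuron outputs. At step $i$, the signal $g_i=B_iu+\sum_{j>i}A_{ij}x_j$ may therefore drive new neurons, which we number below the existing ones.

If $A_{ii}$ is $1\times1$, let $x_i$ be the state of the neuron $\dot x_i-A_{ii}x_i=g_i$. Otherwise, let $\tau$ and $\delta$ be the trace and determinant of $A_{ii}$. Add two neurons whose states $\zeta(t)\in\mathbb R^2$ solve

$$
\ddot\zeta-\tau\dot\zeta+\delta\zeta=g_i,\qquad\zeta(0)=\dot\zeta(0)=0,
$$

and put $x_i=\dot\zeta+(A_{ii}-\tau I)\zeta$. The Cayley–Hamilton identity $A_{ii}^2-\tau A_{ii}=-\delta I$ gives

$$
\dot x_i-A_{ii}x_i=\ddot\zeta-\tau\dot\zeta+\delta\zeta=g_i .
$$

In both cases $x_i(0)=0$. Thus $x$ solves (2.3), and $Cx+Du$ has the form (2.2). $\square$

**Proposition 2.4 (Lower bound on the number of neurons).** *A DyNN with $f^0_{dynn}=f_{lti}$ has at least $\operatorname{rank}(CB)$ hidden neurons. For $B=C=I$ and any $A$, it therefore has at least $d_h$.*

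*Proof.* Let $E$ be the matrix with one row $e_i^{(l)}$ for each hidden neuron. If $Eu_0=0$, the constant input $u\equiv u_0$ leaves all neurons at zero, so the output is constant. By (2.3), its derivative at $t=0$ is $CBu_0$. Hence $\ker E\subseteq\ker CB$, and so $\operatorname{rank}E\ge\operatorname{rank}(CB)$. $\square$

## 3. Examples

### 3.1. A layer with both kinds of neurons

Consider the following pair $(A,B)$, shown with the matrices from step 1 of Algorithm 2.1:

$$
A=\begin{bmatrix}-1&1&2\\0&-1&2\\0&-2&-1\end{bmatrix},\quad
B=\begin{bmatrix}0\\1\\0\end{bmatrix},\quad
S=\begin{bmatrix}1&0&0\\0&1&0\\0&-1&2\end{bmatrix},\quad
R=\begin{bmatrix}0\\0\\1\end{bmatrix}.
$$

Step 2 gives

$$
F=\begin{bmatrix}-1&2&1\\0&0&1\\0&-5&-2\end{bmatrix},\qquad G=\begin{bmatrix}-1\\0\\1\end{bmatrix}.
$$

Rows 1 and 3 of (2.5) are the two neurons

$$
\dot\xi_1+\xi_1=-u+2\xi_2+\dot\xi_2,\qquad \ddot\xi_2+2\dot\xi_2+5\xi_2=u+\dot u .
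$$

### 3.2. The reason for the initial velocity

Let

$$
A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad B=\begin{bmatrix}1\\0\end{bmatrix},\quad C=\begin{bmatrix}1&0\end{bmatrix},\quad D=0 .
$$

For $u\equiv1$, the system has the output $\sin t$. Algorithm 2.1 and the formulas of [2] both give the single neuron $\ddot\xi+\xi=\dot u$ with $y=\xi$.

With the zero start, this neuron returns $y\equiv0$, which contradicts the literal statement of [2, Theorem 2.2]. Started from rest, it has $\dot\xi(0)=1$ and returns $\sin t$. The network of Theorem 2.3 has $\zeta=[1-\cos t\ \ \ 0]^T$ and also returns $y=\dot\zeta_1+\zeta_2=\sin t$.

## 4. Conclusions and Discussion

The network of [2] is the given LTI system written in the coordinates $z=Sx+Ru$. Its horizontal layers have no feedback because $S$ and $A$ share a block-triangular pattern. The same substitution determines the initial velocities under which one neuron per $2\times2$ block suffices. If these velocities must be zero, two neurons per such block always suffice, and in the worst case no smaller network does.

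Our results concern exact realization. The conditioning of the pre-processing step and the error of the ODE solvers are separate questions, studied in [2].

## Appendix A. Agreement with the original mappings

The proofs above do not use this appendix. It only confirms that Algorithm 2.1 returns the weights listed in [2, Appendix A.4].

Consider one layer whose $1\times1$ blocks come first. Following [2], list the entries of $x$ as $(\xi_r,\xi_c,\eta)$. Here $\xi_r$ collects the variables of the $1\times1$ blocks, while $\xi_c$ and $\eta$ collect the first and second variables of the $2\times2$ blocks. List the entries of $z$ accordingly as $(\xi_r,\xi_c,\dot\xi_c)$. In this order,

$$
[A\,|\,B]=\left[\begin{array}{ccc|c}\mathcal A_{11}&\mathcal A_{12}&\mathcal A_{13}&\mathcal B_1\\0&\mathcal A_{22}&\mathcal A_{23}&\mathcal B_2\\0&\mathcal A_{32}&\mathcal A_{33}&\mathcal B_3\end{array}\right],\qquad
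[S\,|\,R]=\left[\begin{array}{ccc|c}I&0&0&0\\0&I&0&0\\0&\mathcal A_{22}&\mathcal A_{23}&\mathcal B_2\end{array}\right].
$$

Since $S$ is invertible, so is $\mathcal A_{23}$. With the abbreviations $Q=\mathcal A_{23}^{-1}$, $W=-Q\mathcal A_{22}$, and $Z=-Q\mathcal B_2$ of [2], we have

$$
[S^{-1}\,|\,-S^{-1}R]=\left[\begin{array}{ccc|c}I&0&0&0\\0&I&0&0\\0&W&Q&Z\end{array}\right]. \tag{A.1}
$$

Multiplying out gives

$$
[F\,|\,G]=\left[\begin{array}{ccc|c}
\mathcal A_{11}&\mathcal A_{12}+\mathcal A_{13}W&\mathcal A_{13}Q&\mathcal A_{13}Z+\mathcal B_1\\
0&0&I&0\\
0&\mathcal A_{23}(\mathcal A_{32}+\mathcal A_{33}W)&\mathcal A_{22}+\mathcal A_{23}\mathcal A_{33}Q&\mathcal A_{23}(\mathcal A_{33}Z+\mathcal B_3)
\end{array}\right].
$$

In the notation of [2], the first block row is $[-K_r\ \ {-K_{rc}}\ \ {-C_{rc}}\,|\,E_r]$, the third is $[0\ \ {-K_c}\ \ {-C_c}\,|\,E_c]$, and the last block of $R$ is $V_c$. These are the hidden weights defined by $\mathfrak m_h$.

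By (A.1), the output formula in (2.5) is $Cx+Du$ with $\eta$ replaced by $W\xi_c+Q\dot\xi_c+Zu$. This is the output layer defined by $\mathfrak m_o$. Here we take the selection matrix $P_\eta$ from the proof of [2, Theorem 2.2], since its restatement in the appendix of [2] misprints $[0\ \ 1]^T$ as $[1\ \ 0]^T$.
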